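# NestedQueue: minimax optimal non-convex training for every sequence of batch sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** When synchronous training interrupts slow workers, the batch size is set by the system and may depend on the data. Giladi et al. (2023) proved that SGD then reaches squared gradient norm $O(b_{\max}/K+K^{-1/2})$, where $K$ is the number of samples and $b_{\max}$ bounds the batch size.

**Results.** Under the same assumptions, we determine the minimax error for every sequence of batch sizes, up to absolute constants. It is governed by a $\frac12$-dimensional Hausdorff content of the set of synchronization times. One algorithm attains it without advance information about the batch sizes, which may be unbounded stopping times. The algorithm evaluates each sample at $O(\sqrt{\log K})$ points. With three points per sample it loses at most a factor $O(\sqrt{\log K})$, and still achieves $O(b_{\max}/K+K^{-2/3})$. The lower bound holds for randomized methods that know the sequence in advance. Reordering the batches can change the minimax error polynomially.

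## 1 Introduction

A synchronous training iteration lasts as long as its slowest worker. *DropCompute* (Giladi et al., 2023) imposes a deadline and aggregates the gradients that are ready, so the number $b_i$ of samples in iteration $i$ is random. The main theorem of that paper treats the $b_i$ as stopping times. For $L$-smooth sample losses, gradient variance $\sigma^2$ and initial suboptimality $\Delta$, it states that the output $\bar\theta$ of SGD satisfies

$$
\mathbb E\|\nabla f(\bar\theta)\|^2\le \frac{2L\Delta\, b_{\max}}{K}+\frac{2\sigma\sqrt{L\Delta}}{\sqrt K}. \tag{1}
$$

Both terms leave room for improvement. The first treats every batch as if it were the largest. The second makes no use of the smoothness of individual losses, which allows variance reduction. However, variance-reduced methods prescribe their own batch sizes. Here a large batch may arrive when a small one would suffice, and a long run of small batches may arrive when a large one is needed. We ask what the best possible accuracy is for the batches that actually arrive.

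This paper makes the following contributions:

- An explicit quantity $\mathcal R(b_1,\dots,b_S)$, and an online method, *NestedQueue*, that attains it for data-dependent, unbounded batch sizes (Theorem 4.1).
- For bounded batches, the rate $O(b_{\max}/K+K^{-2/3})$ in place of (1), at three gradient evaluations per sample (Theorem 4.2).
- A matching lower bound for each sequence separately, with no logarithmic gap (Theorem 4.3).
- A change of normalization that removes $b_{\max}$ from the guarantee of plain SGD (Proposition 4.4).

## 2 Related Work

**Variable batch sizes.** Bound (1) extends the fixed-batch analyses of Dekel et al. (2012) and Ghadimi and Lan (2013). Ferdinand and Draper (2018) also fix the computing time and let the amount of work vary. Glynn and Heidelberger (1990) study the bias of averages over a data-dependent number of samples. Dahan et al. (2026) treat data-dependent delays in asynchronous training.

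**Variance reduction.** SPIDER (Fang et al., 2018), SNVRG (Zhou et al., 2020) and STORM (Cutkosky and Orabona, 2019) evaluate a sample at more than one point. They reach squared gradient norm $K^{-2/3}$, in some cases up to logarithms. The exponent in Theorem 4.2 is theirs. Arjevani et al. (2023) show that it is optimal under mean-squared smoothness. For finite sums with individually smooth components, see Zhou (2026). These results count samples, and do not address an imposed division of the samples into iterations.

**Optimal parallel methods.** Woodworth et al. (2018) model parallel optimization by oracle graphs. Rennala SGD (Tyurin and Richtárik, 2023) waits for a quota of samples before each step. Tyurin (2024) proves it optimal among zero-respecting methods for arbitrary worker speeds, when only the mean loss is smooth. The closest work to ours is Rennala MVR (Tovmasyan et al., 2026), which adds variance reduction. Its lower bound concerns fixed worker speeds and does not match its upper bound in general. These papers study asynchronous workers, whereas our iterations are synchronous. Section 4.3 compares the guarantees in our setting. We know of no earlier matching bounds for arbitrary batch sequences and smooth sample losses.

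**Techniques.** Nested gradient differences come from SNVRG, and a dyadic version appears in Arora et al. (2023). Our priority rule is rate-monotonic scheduling (Liu and Layland, 1973). Arnold et al. (2019) use extrapolated query points for a different purpose. Lemma A.1 is a discrete version of the square-function estimates of Dorronsoro (1985) and Jones (1990). The lower bound builds on the chains of Carmon et al. (2020), the trade between curvature and noise in Arjevani et al. (2023), and the biased-coin oracles of Agarwal et al. (2012). To these we add links of different lengths fitted to the batch sequence, and a cutoff that controls their combined noise.

## 3 Sharing Samples Across Time Scales

### 3.1 Problem setup

We minimize $f(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(z,\theta)$ over $\mathbb R^d$, starting from $\theta_1$. The samples are $z_1,z_2,\dots$, and the *synchronization times* are integers $0=K_0<K_1<\cdots$. Iteration $i$ consists of the $b_i=K_i-K_{i-1}$ samples with indices in $(K_{i-1},K_i]$. For the analysis, a finite run is continued with batches of size one.

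At the start of iteration $i$, a *$p$-point method* assigns at most $p$ query points to each position $1,2,\dots$ of the coming batch. At the end of the iteration it learns $b_i$, together with the values and gradients of each sample's loss at the points assigned to its position. After iteration $S$ it reports a point $\hat\theta_S$. It has no control over the batch sizes. SGD is a one-point method.

By an *interval* we mean a finite set $I$ of consecutive integers, and $|I|$ is its cardinality. For an integer $B\ge1$, define

$$
H_B(b_{1:S})=\min\Big\{\sum_j\sqrt{|I_j|}\;:\;|I_j|\le B,\ \ \bigcup_j I_j\supseteq\{K_i: i\le S,\ K_i\ge B\}\Big\},
$$

where the minimum is over families of intervals. This is a discrete Hausdorff content of dimension $\frac12$. It is nonincreasing in $B$ and vanishes when $K_S<B$. With the convention $1/0=\infty$, set

$$
\mathcal R(b_{1:S})=\min\Big\{L\Delta,\ \inf_{B\ge1}\Big(\frac{\sigma^2}{B}+\frac{L\Delta}{H_B(b_{1:S})}\Big)\Big\}. \tag{2}
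$$

Informally, $H_B$ is the number of useful gradient steps that the sequence permits at noise level $\sigma^2/B$.

### 3.2 Our method: *NestedQueue*

The method maintains gradient corrections on dyadic time scales. It computes each correction ahead of time, along a prediction of the trajectory. A *step* is an update of the parameters, and it may take several iterations.

**Epochs.** Training is divided into epochs $j=1,2,\dots$, each of which starts from $\theta_1$. Put $\varepsilon_j^2=2^{-j}L\Delta$. Epoch $j$ has $n=2^j$ steps and uses $B=B_j=4^\Lambda$, where $\Lambda\ge0$ is the least integer with $4^\Lambda\ge\sigma^2/\varepsilon_j^2$. The reported point $\hat\theta_S$ is the output of the last completed epoch, or $\theta_1$ if there is none. Every sample is evaluated at $\theta_1$, so that

$$
\bar g_B=\frac1B\sum_{k\le B}\nabla\ell(z_k,\theta_1)
$$

is available once $K_i\ge B$.

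There is one more parameter, $q$. The *light* variant takes $q=1$. The *full* variant takes the least $q\in\{1,2,4,\dots\}$ with $q^2\ge\Lambda$.

**Anchors.** Write $x_t$ for the iterates of an epoch, with $x_t=\theta_1$ for $t\le0$. For a level $l\in\{0,\dots,\Lambda\}$ and a step $t\ge0$, let

$$
h=2^l,\qquad a=h\lfloor t/h\rfloor,\qquad c=a-h+1.
$$

Let $t^-$ be $t$ rounded down to a multiple of $\max\{1,h/q\}$. The anchor

$$
y_l(t)=x_c+\frac{t^--c}{h}\,(x_c-x_{c-h}) \tag{3}
$$

is a linear prediction of $x_t$, available at step $c$. Note that $y_0(t)=x_t$, and that $y_l(t)=\theta_1$ for $t<2^l$. Define

$$
g_l(z,t)=\begin{cases}\nabla\ell(z,y_l(t))-\nabla\ell(z,y_{l+1}(t)),& l<\Lambda,\\ \nabla\ell(z,y_\Lambda(t)),& l=\Lambda.\end{cases}
$$

For fixed anchors, the means of these vectors sum to $\nabla f(x_t)$.

**Jobs.** There is a job $(l,a)$ for every level $l$ and every positive multiple $a<n$ of $2^l$. Its *window* is the set of steps $(a-2^l,a]$. It is finished when it has received exactly $r_l$ samples, where

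$$
r_l=\lceil A\rho_l\rceil,\qquad \rho_l=4^l\min\{\kappa^2,2^{(\Lambda-l)/2}\},\qquad \kappa^2=1+\Lambda/q^2,\qquad A=20000 .
$$

For each $t\in[a,a+2^l)$, the job returns the average $\hat g_l(t)$ of $g_l(z,t)$ over its samples. All the anchors it needs are known at the first step of its window. For $t<2^l$ no job is needed: we set $\hat g_l(t)=0$ if $l<\Lambda$, and $\hat g_\Lambda(t)=\bar g_B$.

> **Algorithm 1: one epoch of NestedQueue**
>
> 1. Wait until at least $B$ samples have been drawn since the start of training. Set $v_0=\bar g_B$ and $x_1=x_0-v_0/(2L)$.
> 2. For $t=1,\dots,n-1$:
>    - Open every job whose window begins with $t$.
>    - Run iterations until every job whose window ends with $t$ is finished. Within an iteration, give each successive sample to the unfinished open job of lowest level, if there is one.
>    - Set $v_t=\sum_{l=0}^{\Lambda}\hat g_l(t)$ and $x_{t+1}=x_t-v_t/(2L)$.
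> 3. Output one of $x_0,\dots,x_{n-1}$, chosen uniformly with independent randomness.

The job served by each position is determined at the start of the iteration. Within a job, the pair of anchors takes at most $q$ values, so a sample is evaluated at no more than $2q+1$ points, including $\theta_1$. This is three points in the light variant, and at most $3+4\sqrt{\log_4k}$ points for sample $k$ in the full variant. The only inputs are $\theta_1,L,\Delta$ and $\sigma$.

## 4 Method Analysis

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

### 4.1 Convergence analysis of *NestedQueue*

We use Assumption 4.1 of Giladi et al. (2023), imposed at every $\theta$, together with the stopping-time condition from their Appendix D.

**Assumption 4.1.** The function $f$ has a global minimum, $f(\theta_1)-\min f\le\Delta$, and the following hold for some filtration $(\mathcal F_k)$.

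1. **Smoothness:** each $\ell(z,\cdot)$ has an $L$-Lipschitz gradient.
2. **Unbiased sampling:** $z_k$ has law $\mathcal D$, is $\mathcal F_k$-measurable, and is independent of $\mathcal F_{k-1}$. Also, $\mathbb E\nabla\ell(z,\theta)=\nabla f(\theta)$.
3. **Bounded variance:** $\mathbb E\|\nabla\ell(z,\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
4. **Stochastic batch size:** each $K_i$ is a finite stopping time.

**Theorem 4.1.** *Under Assumption 4.1, the full variant satisfies, for every $\varepsilon>0$,*

$$
\mathbb E\Big[\sup_{S:\ \mathcal R(b_{1:S})\le\varepsilon^2}\|\nabla f(\hat\theta_S)\|^2\Big]\le C\varepsilon^2, \tag{4}
$$

*where an empty supremum is zero. In particular, for every deterministic sequence and every $S$,*

$$
\mathbb E\|\nabla f(\hat\theta_S)\|^2\le C\,\mathcal R(b_{1:S}).
$$

*The light variant satisfies both statements with $\mathcal R(b_{1:S})$ replaced by $\sqrt{1+\log_4K_S}\;\mathcal R(b_{1:S})$.*

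The condition in (4) refers to the realized batch sizes, so training may be stopped in a data-dependent way. In the setting of (1), the light variant loses no logarithm.

**Theorem 4.2.** *Under Assumption 4.1, suppose that $b_i\le b_{\max}$ for all $i$. Let $K\ge1$ be deterministic, and let $S$ be any random index with $K_S\ge K$. Then both variants satisfy*

$$
\mathbb E\|\nabla f(\hat\theta_S)\|^2\le C\min\Big\{L\Delta,\ \frac{L\Delta\,b_{\max}}K+\Big(\frac{\sigma L\Delta}{K}\Big)^{2/3}+\frac{\sigma^2}{K}\Big\}. \tag{5}
$$

Up to a constant, (5) is never larger than (1). To see this, put $u=\sigma/\sqrt{L\Delta K}$. If $u\ge1$, the right side of (1) exceeds $L\Delta$. If $u<1$, the last two terms of (5) sum to $L\Delta(u^{2/3}K^{-1/3}+u^2)\le L\Delta(2u+1/K)$.

Both theorems are proved in Appendix A.

### 4.2 Optimality for every sequence

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Fix $L,\Delta>0$, $\sigma\ge0$, and positive integers $p,b_1,\dots,b_S$. For every randomized $p$-point method, which may know all these parameters, there is an instance satisfying Assumption 4.1 on which*

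$$
\mathbb P\big(\|\nabla f(\hat\theta_S)\|^2\ge c\,\mathcal R(b_{1:S})\big)\ge\tfrac12 .
$$

*The instance has dimension $O(S\log(2pK_S))$, and $\mathcal D$ is uniform on a finite data set.*

The proof is in Appendix B. Since $c$ does not depend on $p$, Theorems 4.1 and 4.3 show that the dimension-free minimax error is $\Theta(\mathcal R(b_{1:S}))$. Knowing the sequence in advance is worth at most a constant factor.

### 4.3 The order of the batches

Take $L=\Delta=\sigma=1$ and a large integer $m$. Consider $m^5$ batches of size one and $m^3$ batches of size $m^3$, so that $K\asymp m^6$. In any order, $H_B\le K/\sqrt B$, and hence $\mathcal R\gtrsim m^{-4}$.

**Interleaved order.** Let each large batch follow $m^2$ small ones. Put mass $1/m$ on the end time of each small batch. An interval $I$ with $|I|\le m^4$ has mass at most
$$\min\{|I|/m,\ 2m+|I|/m^2\}\le3\sqrt{|I|}.$$
The total mass is $m^4$, so $H_{m^4}\ge(m^4-3m^2)/3$. Thus $\mathcal R\asymp m^{-4}$.

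**Sorted order.** Let all the small batches come first. Then $(m^5-B)/\sqrt B\le H_B\le m^5/\sqrt B+m^3$, so $\mathcal R\asymp m^{-10/3}$. The cover behind this bound uses long intervals for the small batches and single points for the large ones.

For comparison, Theorem 5.1 of Tovmasyan et al. (2026) reaches error $\varepsilon^2$ with order $\varepsilon^{-2}$ successive batches of order $\varepsilon^{-1}$ samples. Either sequence can fill only $O(m^3+m^5\varepsilon)$ such batches, which limits that guarantee to $\varepsilon^2\gtrsim m^{-10/3}$.

| | Interleaved | Sorted |
|---|---|---|
| Upper bound (1) | $K^{-1/2}$ | $K^{-1/2}$ |
| Guarantee of Rennala MVR | $K^{-5/9}$ | $K^{-5/9}$ |
| Lower bound from the sample count alone | $K^{-2/3}$ | $K^{-2/3}$ |
| **Minimax error (this paper)** | $K^{-2/3}$ | $K^{-5/9}$ |

In particular, no function of the histogram of batch sizes can describe the minimax error.

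### 4.4 Removing $b_{\max}$ from plain SGD

If only one gradient sum and the count $b_i$ are available in each iteration, it is still unnecessary to bound the batch sizes.

**Proposition 4.4.** *Under Assumption 4.1, fix an integer $B\ge1$ and a number $n\ge1$. Put $w_i=\min\{1,b_i/B\}$ and*

$$
\theta_{i+1}=\theta_i-\frac1{4L\max\{b_i,B\}}\sum_{K_{i-1}<k\le K_i}\nabla\ell(z_k,\theta_i).
$$

*Stop at the first $S$ with $\sum_{i\le S}w_i\ge n$, and choose $\bar\theta=\theta_i$, $i\le S$, with probability proportional to $w_i$. Then*
$$\mathbb E\|\nabla f(\bar\theta)\|^2\le 8L\Delta/n+26\sigma^2/B.$$

The choice $B=\max\{b_{\max},\lceil\sigma\sqrt{K/(L\Delta)}\rceil\}$ and $n=K/B$ recovers the order of (1) whenever $n\ge1$. A smaller $B$ is now allowed, so a few large batches need not force a small learning rate on all the others. The proof is in Appendix C.

## 5 Discussion

**Summary.** For smooth sample losses, the best accuracy attainable from a sequence of batches is (2), up to absolute constants. A single online method attains it, and its guarantee extends to batch sizes that are stopping times.

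**Limitations.** The results are theoretical, and the constants have not been optimized. *NestedQueue* needs several evaluations per sample and stores several gradients per level. It also uses the position of a sample within its iteration, which in a distributed system calls for a shared counter. When all batches have comparable size, (2) reduces to the familiar variance-reduced rate. The lower bound does not cover local updates within an iteration or reuse of samples across iterations. As in Giladi et al. (2023), the stopping-time model excludes discarding a sample because of its own content.

**Future directions.** We leave open whether a constant number of evaluations per sample can attain (2) for every sequence without the factor $\sqrt{\log K}$. It would also be useful to find the analogue of (2) for convex losses.

# Appendix

## A Convergence with stochastic batch size

### A.1 Proof of Theorems 4.1 and 4.2

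**Notation.** Within an epoch, let $d_t=x_{t+1}-x_t$ for $0\le t<n$, and $d_t=0$ otherwise. Put

$$
V=\sum_t\|d_t\|^2,\qquad D_l=4^{-l}\sum_{t=0}^{n-1}\|x_t-y_l(t)\|^2 .
$$

The *cost* of a family of intervals is the sum of the square roots of their cardinalities. We use three lemmas, proved in Appendix A.2. They control the prediction error, the accuracy of an epoch, and its duration.

**Lemma A.1.** *For every trajectory, $\sum_{l=0}^\Lambda D_l\le1100\kappa^2V$, and $D_l\le1102V$ for each $l$.*

**Lemma A.2.** *The output $\hat x$ of an epoch satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/n+\sigma^2/B$.*

**Lemma A.3.** *On every sample path, the end times of the iterations run in line 2 of an epoch can be covered by intervals of cardinality at most $B$, at cost at most $10A\kappa n$. If all $b_i\le b_{\max}$, these iterations contain at most $n(7A\sqrt B+b_{\max})$ samples.*

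Let $\hat x_j$ be the output of epoch $j$, and let $\hat x_0=\theta_1$. Lemma A.2, together with the standard bound $\|\nabla f(\theta_1)\|^2\le2L\Delta$, gives $\mathbb E\|\nabla f(\hat x_j)\|^2\le5\varepsilon_j^2$ for all $j\ge0$. Summing a geometric series, we obtain for every deterministic $\gamma>0$

$$
\mathbb E\sup_{j\ge1:\ \varepsilon_j^2\le\gamma}\|\nabla f(\hat x_{j-1})\|^2\le20\gamma. \tag{6}
$$

Fix a sample path and an index $S$. Let $j$ be the first epoch that is not complete after iteration $S$, so that $\hat\theta_S=\hat x_{j-1}$. It remains to bound $\varepsilon_j^2$.

**Final bound for Theorem 4.1.** Put $\bar\kappa=\sqrt2$ for the full variant and $\bar\kappa=\sqrt{1+\log_4K_S}$ for the light one. We claim that

$$
H_{B_j}(b_{1:S})\le21A\bar\kappa\,2^j. \tag{7}
$$

If $K_S<B_j$, the left side is zero. Otherwise $\kappa\le\bar\kappa$ in epochs $1,\dots,j$. In each of these epochs, all iterations run in line 1 except possibly the last end before time $B_j$. Cover that last end time by a single point, and apply Lemma A.3 to line 2. The total cost is at most $\sum_{j'\le j}(1+10A\bar\kappa2^{j'})$, which proves (7).

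Now consider the terms in (2).

- If $B\ge B_j$, then (7) and monotonicity give $L\Delta/H_B\ge\varepsilon_j^2/(21A\bar\kappa)$.
- If $B<B_j$, then $B_j\ge4$, and the minimality of $B_j$ gives $\sigma^2/B>\varepsilon_j^2/4$.
- In all cases, $L\Delta\ge\varepsilon_j^2$.

Hence $\varepsilon_j^2\le21A\bar\kappa\,\mathcal R(b_{1:S})$. This holds for every $S$ on every path, so (6) proves the theorem. ∎

**Final bound for Theorem 4.2.** All iterations run in line 1 of epochs $1,\dots,j$ end before time $B_j+b_{\max}$. By Lemma A.3,

$$
K\le K_S\le B_j+b_{\max}+2^{j+1}\big(7A\sqrt{B_j}+b_{\max}\big).
$$

Substituting $2^j=L\Delta/\varepsilon_j^2$ and $B_j\le1+4\sigma^2/\varepsilon_j^2$ gives

$$
K\le C\Big(\frac{L\Delta\,b_{\max}}{\varepsilon_j^2}+\frac{\sigma L\Delta}{\varepsilon_j^3}+\frac{\sigma^2}{\varepsilon_j^2}\Big).
$$

One of the three terms is at least $K/(3C)$, and also $\varepsilon_j^2\le L\Delta$. So $\varepsilon_j^2$ is bounded by the right side of (5), which is deterministic. Apply (6). ∎

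### A.2 Remaining proofs

**Proof of Lemma A.1.** Let $\tilde y_l(t)$ be the anchor (3) with $t$ in place of $t^-$. Then

$$
x_t-\tilde y_l(t)=\sum_{s\in\mathbb Z}\varphi_{l,t}(s)\,d_s,\qquad \varphi_{l,t}=\mathbf 1_{[c,t)}-\frac{t-c}{h}\mathbf 1_{[c-h,c)} .
$$

Since $0\le t-c<2h$, the sequence $\varphi_{l,t}$ is bounded by $2$ in absolute value and supported in $[t-3h,t)$. It sums to zero and has at most three jumps.

Consider the Gram matrix $Q$ of the vectors $\varphi_{l,t}/h$, for $0\le l\le\Lambda$ and $0\le t<n$. Writing $h'=2^{l'}$, we have

$$
|Q_{(l,t),(l',t')}|\le\frac{12\min\{h,h'\}}{hh'}=\frac{12}{\max\{h,h'\}}.
$$

Fix $(l,t)$ and $l'$, and count the nonzero entries.

- If $h'\le h$, the entry vanishes whenever $\varphi_{l,t}$ is constant on $[t'-3h',t')$, because $\varphi_{l',t'}$ sums to zero. This leaves at most $9h'$ values of $t'$.
- If $h'>h$, the supports meet for at most $6h'$ values of $t'$.

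Summing over dyadic $h'$,

$$
\sum_{l',t'}|Q_{(l,t),(l',t')}|\,h'^{-1/2}\le\frac{108}{h}\sum_{h'\le h}h'^{1/2}+72\sum_{h'>h}h'^{-1/2}\le550\,h^{-1/2}.
$$

Schur's test for the symmetric matrix $Q$ gives $\|Q\|\le550$. Applying this to each coordinate of $(d_s)$ yields

$$
\sum_{l}4^{-l}\sum_t\|x_t-\tilde y_l(t)\|^2\le550V. \tag{8}
$$

Next, $0\le t-t^-\le h/q$, so

$$
\|y_l(t)-\tilde y_l(t)\|^2\le q^{-2}\|x_c-x_{c-h}\|^2\le q^{-2}h\sum_{s=c-h}^{c-1}\|d_s\|^2 .
$$

At a fixed level, at most $h$ steps share a value of $c$, and the ranges $[c-h,c)$ are disjoint for different $c$. Therefore $4^{-l}\sum_t\|y_l(t)-\tilde y_l(t)\|^2\le V/q^2$, and this sum is zero for $l=0$. Together with (8), this gives $D_l\le1102V$ and $\sum_lD_l\le(1100+2\Lambda/q^2)V$. ∎

**Proof of Lemma A.2.** Every iteration in line 2 gives at least one sample to a job, so the epoch terminates. Fix $t$ and let $e_t=v_t-\nabla f(x_t)$. By telescoping, $e_t=\sum_k\xi_k$, where:

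- if sample $k$ is given to the job that returns $\hat g_l(t)$, then $\xi_k=r_l^{-1}\big(g_l(z_k,t)-\mathbb E_z\,g_l(z,t)\big)$, with the anchors held fixed in $\mathbb E_z$;
- if $t<2^\Lambda$ and $k\le B$, then $\xi_k=B^{-1}\big(\nabla\ell(z_k,\theta_1)-\nabla f(\theta_1)\big)$;
- otherwise $\xi_k=0$.

These cases are disjoint, because a sample serves at most one job and the jobs of this epoch only receive samples with $k>B$.

Since the $K_i$ are stopping times, the iteration containing sample $k$ and its position there are $\mathcal F_{k-1}$-measurable. So are its job and that job's anchors. Thus $(\xi_k)$ is a martingale difference sequence. Each job of level $l$ receives exactly $r_l$ samples, and $r_\Lambda\ge B$. Summing the conditional variances, and using smoothness for the levels below $\Lambda$, gives

$$
\mathbb E\|e_t\|^2\le\frac{\sigma^2}B+L^2\sum_{l<\Lambda}\frac{\mathbb E\|y_l(t)-y_{l+1}(t)\|^2}{r_l}. \tag{9}
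$$

The anchors are fixed linear combinations of $x_0,\dots,x_t$, so all these moments are finite by induction on $t$. By Lemma A.1,

$$
\begin{aligned}
\sum_{t<n}\sum_{l<\Lambda}\frac{\|y_l(t)-y_{l+1}(t)\|^2}{r_l}
&\le\frac2A\sum_{l<\Lambda}(D_l+4D_{l+1})\big(\kappa^{-2}+2^{-(\Lambda-l)/2}\big)\\
&\le\frac{10}{A}\,(1100+2.42\cdot1102)\,V\le2V .
\end{aligned}\tag{10}
$$

Since $d_t=-v_t/(2L)$, smoothness and the identity $2\langle\nabla f(x_t),v_t\rangle=\|\nabla f(x_t)\|^2+\|v_t\|^2-\|e_t\|^2$ give the usual descent inequality

$$
\|\nabla f(x_t)\|^2\le4L\big(f(x_t)-f(x_{t+1})\big)+\|e_t\|^2-2L^2\|d_t\|^2 .
$$

Sum over $t$, take expectations, and use (9) and (10). The terms in $V$ cancel, leaving $\sum_{t<n}\mathbb E\|\nabla f(x_t)\|^2\le4L\Delta+n\sigma^2/B$. ∎

**Proof of Lemma A.3.** The definition of $\rho_l$ gives

$$
\rho_{l+1}\ge2^{3/2}\rho_l,\qquad 1\le\rho_l\le4^l\kappa^2,\qquad \rho_l\le2^l\sqrt B\le B .
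$$

The windows are dyadic, so any two are nested or disjoint. The jobs whose windows lie in a given window of level $l$ require a total of

$$
\sum_{l'\le l}2^{l-l'}r_{l'}\le2A\rho_l\sum_{s\ge0}2^{-s/2}\le7A\rho_l
$$

samples. Call a window of level $l$ *tight* if the iterations run during its steps, excluding the very last iteration, contain at most $7A\rho_l$ samples.

Every step $t\in\{1,\dots,n-1\}$ lies in a tight window. Indeed, just before the last iteration of step $t$, some job $(l,t)$ is unfinished. Let $W$ be its window. From the opening of this job until that moment, every sample went to an open job of level at most $l$. The window of such a job meets $W$, and hence is contained in $W$. So $W$ is tight.

The maximal tight windows therefore partition $\{1,\dots,n-1\}$. Consider one of level $l$. The end times of its iterations, except the last, lie in an interval of at most $7A\rho_l$ integers. They can be covered by $7A$ intervals of cardinality $\lceil\rho_l\rceil\le B$. Adding a single point for the last end time, the cost is at most

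$$
7A\sqrt{2\rho_l}+1\le10A\kappa2^l .
$$

If the batches are bounded, the window contains at most $7A2^l\sqrt B+b_{\max}$ samples. The lengths $2^l$ of the maximal tight windows sum to $n-1$, which proves both claims. ∎

## B The lower bound

### B.1 Proof of Theorem 4.3

We build a chain with one link for each interval of an optimal cover. A link hides a vector of signs, and the next link stays invisible until most of these signs are found. The samples in one interval will not suffice to find them.

**Scales.** By translation, take $\theta_1=0$. Write $R=\mathcal R(b_{1:S})$ and $B=\max\{1,\lceil2\sigma^2/R\rceil\}$. Since $\sigma^2/B\le R/2$, definition (2) gives

$$
H_B\le2L\Delta/R,\qquad 1\le L\Delta/R,\qquad\text{and}\qquad B\le4\sigma^2/R\ \text{ if }B\ge2. \tag{11}
$$

Take an optimal cover $I_1,\dots,I_J$ in the definition of $H_B$, where $J=0$ is possible. After trimming, we may assume that the intervals are disjoint, increasing and contained in $[B,\infty)$, and that each contains one of $K_1,\dots,K_S$. Put $I_0=\{0,\dots,B-1\}$. Each of $K_0,\dots,K_S$ now lies in exactly one $I_j$, and $K_S\in I_J$.

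Let $s_0=1$ and $s_j=\lceil\sqrt{|I_j|}\rceil$ for $j\ge1$. Set $\lambda_j=\max_{0\le j'\le J}2^{-|j-j'|}s_{j'}$. Then

$$
s_j\le\lambda_j\le2\sqrt B,\qquad \tfrac12\le\lambda_j/\lambda_{j-1}\le2,\qquad \sum_j\lambda_j\le3\sum_js_j\le3+6H_B. \tag{12}
$$

If $B\ge2$, put $\beta_0=1/(16\lceil\sqrt B\rceil)$ and $\beta_j=1/(16\lambda_j)$ for $j\ge1$. If $B=1$, put $\beta_j=1$ for all $j$. In both cases,

$$
(|I_j|-1)\,\beta_j^2\le1/256. \tag{13}
$$

**The objective.** Let $N=\lceil32\ln(4(pK_S+1)(J+1))\rceil$. The variable is $x=(x^0,\dots,x^J)$, with each block in $\mathbb R^N$. Since $J\le S\le K_S$, the dimension is as claimed. For $u\in\mathbb R^N$, define the following function of $x^j$:

$$
M_j(u)=\frac1N\sum_{a=1}^Nu_a\tanh\big(\sqrt N\,x^j_a/\lambda_j\big).
$$

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For hidden signs $\omega^j\in\{\pm1\}^N$, let

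$$
m_j=M_j(\omega^j),\qquad \pi_j=\Gamma(8m_j-4),\qquad \chi_j=\Gamma(8m_j-5),
$$

$$
E_j=\sum_{j'\ge j}\lambda_{j'}^2\pi_{j'}^2,\qquad \psi_j=\Gamma(2-E_j/B).
$$

The unscaled objective is

$$
F(x)=\sum_{j=0}^J\frac{\|x^j\|^2}{200\lambda_j}-\frac{\langle\omega^0,x^0\rangle}{\sqrt N}-\sum_{j=1}^J\lambda_j\chi_{j-1}(1+m_j).
$$

**The samples.** A sample is $z=(z^0,\dots,z^J)$, with independent entries $z^j_a\in\{\pm1\}$ of mean $\beta_j\omega^j_a$. All probabilities are rational, so this is the uniform law on a finite data set with repetitions. Put $u^j=z^j-\beta_j\omega^j\in[-2,2]^N$ and

$$
G(z,x)=F(x)-\frac{\langle u^0,x^0\rangle}{\beta_0\sqrt N}-\sum_{j=1}^J\psi_jP_j,\qquad P_j=\frac{\lambda_j}{\beta_j}\,\chi_{j-1}M_j(u^j).
$$

Since $M_j$ is linear in its argument, $\mathbb E\,G(z,x)=F(x)$. If $B=1$, then $G=F$. The next three lemmas are proved in Appendix B.2.

**Lemma B.1.** *$F$ attains its minimum, and $F(0)-\min F\le50\sum_j\lambda_j$. If $m_J<3/4$ at $x$, then $\|\nabla F(x)\|^2\ge c_0:=4\cdot10^{-5}$.*

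**Lemma B.2.** *There is an absolute constant $C_1$ such that, for every $x$ and every possible sample $z$,*
$$\|\nabla^2G(z,x)\|\le C_1\qquad\text{and}\qquad\|\nabla G(z,x)-\nabla F(x)\|\le C_1\sqrt B.$$

**Lemma B.3.** *If the hidden signs are independent and uniform, the output of any $p$-point method run on $G$ has $m_J<1/2$ with probability at least $1/2$.*

**Final bound.** For $\alpha>0$, define

$$
\ell(z,\theta)=\frac{C_1\alpha^2}{L}\,G\Big(z,\frac{L\theta}{C_1\alpha}\Big).
$$

By Lemma B.2, every sample loss is $L$-smooth. The variance is zero if $B=1$, and otherwise at most $C_1^2\alpha^2B\le4C_1^2\alpha^2\sigma^2/R$. By Lemma B.1, (11) and (12), the initial suboptimality is at most $750C_1\alpha^2\Delta/R$. Thus Assumption 4.1 holds with

$$
\alpha^2=R/\max\{4C_1^2,750C_1\}.
$$

A method run on $\ell$ is, after rescaling, a method run on $G$. By Lemmas B.1 and B.3, $\|\nabla f(\hat\theta_S)\|^2\ge c_0\alpha^2$ with probability at least $1/2$ when the signs are random. The same therefore holds for some fixed choice of signs. ∎

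### B.2 Remaining proofs

**Proof of Lemma B.1.** The function $F$ is coercive, and $F(0)=0$. The quadratic and linear terms in $x^0$ sum to at least $-50\lambda_0$. Link $j\ge1$ contributes at least $-2\lambda_j$. This proves the first claim.

For the second, let $j$ be the least index with $m_j<3/4$. If $j\ge1$, then $\chi_{j-1}=1$. Put $\tau_a=\omega^j_a\sqrt N x^j_a/\lambda_j$, so that $m_j=N^{-1}\sum_a\tanh\tau_a$. The term of link $j+1$, if present, is nonincreasing in $m_j$, because $\Gamma'\ge0$ and $1+m_{j+1}\ge0$. Hence

$$
\sqrt N\,\omega^j_a\,\frac{\partial F}{\partial x^j_a}\le\frac{\tau_a}{100}-\operatorname{sech}^2\tau_a .
$$

For $j=0$, we used that the linear term contributes $-1\le-\operatorname{sech}^2\tau_a$.

Since $\operatorname{sech}^22>0.07$, the right side is at most $-0.02$ when $|\tau_a|\le2$. The same is true when $\tau_a<-2$. At least $N/10$ coordinates have $\tau_a\le2$, since otherwise $m_j\ge0.9\tanh2-0.1>3/4$. Therefore $\|\nabla F(x)\|^2\ge(0.02)^2/10$. ∎

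**Proof of Lemma B.2.** For $u\in[-2,2]^N$, direct differentiation gives

$$
|M_j(u)|\le2,\qquad\|\nabla M_j(u)\|\le2/\lambda_j,\qquad\|\nabla^2M_j(u)\|\le2/\lambda_j^2 .
$$

The same bounds hold for $\pi_j$ and $\chi_j$, with $C$ in place of $2$. Link $j$ of $F$ involves only blocks $j-1$ and $j$, and by (12) its Hessian has norm at most $C/\lambda_j\le C$. Each block occurs in at most two links, so $\|\nabla^2F\|\le C$. This settles the case $B=1$.

Let $B\ge2$. The function $P_j$ also involves only blocks $j-1$ and $j$, and

$$
|P_j|\le C\lambda_j^2,\qquad\|\nabla P_j\|\le C\lambda_j,\qquad\|\nabla^2P_j\|\le C .
$$

The summands of $E_j$ involve distinct blocks, so $\|\nabla E_j\|^2\le CE_j$ and $\|\nabla^2E_j\|\le C$. Since $\psi_j$ vanishes where $E_j\ge2B$, it follows that

$$
\|\nabla\psi_j\|\le C/\sqrt B,\qquad\|\nabla^2\psi_j\|\le C/B .
$$

Fix $x$, and let $\mathcal A=\{j\ge1:m_{j-1}\ge5/8,\ E_j\le2B\}$. For $j\notin\mathcal A$, the product $\psi_jP_j$ vanishes in a neighborhood of $x$. If $\mathcal A$ is nonempty, let $j_0$ be its least element. Every other $j\in\mathcal A$ has $j-1\ge j_0$ and $\pi_{j-1}=1$. By (12),

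$$
\sum_{j\in\mathcal A}\lambda_j^2\le\lambda_{j_0}^2+4E_{j_0}\le12B. \tag{14}
$$

The linear noise term has gradient norm at most $2/\beta_0\le64\sqrt B$. Using again that each block occurs in at most two of the $P_j$,

$$
\Big\|\nabla\sum_j\psi_jP_j\Big\|\le C\Big(\sum_{j\in\mathcal A}\lambda_j^2\Big)^{1/2}+\frac{C}{\sqrt B}\sum_{j\in\mathcal A}\lambda_j^2\le C\sqrt B .
$$

For a unit vector $v=(v^0,\dots,v^J)$, put $\nu_j=\|v^{j-1}\|+\|v^j\|$, so that $\sum_j\nu_j^2\le4$. The product rule gives

$$
\Big|v^\top\nabla^2\Big(\sum_j\psi_jP_j\Big)v\Big|\le C\sum_{j\in\mathcal A}\Big(\nu_j^2+\frac{\lambda_j\nu_j}{\sqrt B}+\frac{\lambda_j^2}{B}\Big)\le C,
$$

where the last step uses (14) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma B.3.** Let $G^{(j)}$ be obtained from $G$ by replacing $\pi_{j'}$ and $\chi_{j'}$ with zero, wherever they occur, for all $j'\ge j$. The functions $G$ and $G^{(j)}$ agree on the open set

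$$
\Omega_j=\{x:m_{j'}<1/2\text{ for all }j'\ge j\},
$$

so their gradients agree there too.

In $G^{(j)}$, the blocks after $j$ appear only in the quadratic terms. For $j\ge1$ we have $\psi_j=1$, and the signal and noise of link $j$ combine to

$$
-\lambda_j\chi_{j-1}\big(1+M_j(z^j)/\beta_j\big).
$$

For $j=0$ they combine to $-\langle z^0,x^0\rangle/(\beta_0\sqrt N)$. Consequently, the whole function $G^{(j)}(z,\cdot)$ is determined by $\omega^0,\dots,\omega^{j-1}$ and $z^0,\dots,z^j$.

Consider an auxiliary run with the same signs, samples and internal randomness. In this run, an iteration that starts at a time $K_i\in I_j$ is answered using $G^{(j)}$. Let $x$ be a query point chosen at such a time, or the output if $i=S$. Then $x$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by:

- the internal randomness and $\omega^0,\dots,\omega^{j-1}$;
- blocks $0,\dots,j-1$ of all samples;
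- block $j$ of the samples with indices in $(\min I_j,K_i]$.

The last item involves a deterministic number $n'\le|I_j|-1$ of samples. Given $\mathcal G$, the signs $\omega^{j'}_a$ with $j'\ge j$ are independent, and those with $j'>j$ are uniform.

The posterior means $\mu_a=\mathbb E[\omega^j_a\mid\mathcal G]$ are independent and identically distributed over $a$. The value $\mathbb E|\mu_a|$ is the total variation distance between $n'$ independent signs of mean $\beta_j$ and $n'$ independent signs of mean $-\beta_j$. It is zero if $n'=0$. Otherwise $\beta_j\le1/16$, and the relative entropy per sign is $\beta_j\ln\frac{1+\beta_j}{1-\beta_j}\le4\beta_j^2$. Pinsker's inequality and (13) give

$$
\mathbb E|\mu_a|\le\sqrt{2n'\beta_j^2}<1/8 .
$$

At the point $x$,

$$
m_j\le\frac1N\sum_a|\mu_a|+\frac1N\sum_a(\omega^j_a-\mu_a)\tanh\big(\sqrt Nx^j_a/\lambda_j\big).
$$

By Hoeffding's inequality, the first average is at least $1/4$ with probability at most $e^{-N/32}$. The same bound holds for the second average, by Hoeffding's inequality conditionally on $\mathcal G$. Hence $\mathbb P(m_j\ge1/2)\le2e^{-N/32}$. The argument applies to each $j'>j$ with $\mu_a=0$.

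There are at most $pK_S+1$ query and output points. By a union bound and the choice of $N$, with probability at least $1/2$ every such point chosen at a time in $I_j$ lies in $\Omega_j$, for all $j$. On this event, induction over the iterations shows that the auxiliary run and the real run coincide. Since $K_S\in I_J$, the output lies in $\Omega_J$. ∎

## C Proof of Proposition 4.4

Fix an iteration $i$ and condition on $\mathcal F_{K_{i-1}}$. Write $g=\nabla f(\theta_i)$, $b=b_i$, and let $\bar w$ be the conditional mean of $w_i$. Let $Z_s$ be the sum of the gradient errors at $\theta_i$ of the next $s$ samples, and put $X_s=Z_s/\max\{s,B\}$. The update is

$$
\theta_{i+1}=\theta_i-(w_ig+X_b)/(4L).
$$

The process $\|X_s\|^2-\sigma^2\sum_{u\le s}\max\{u,B\}^{-2}$ is a supermartingale, and $\sum_{u\le b}\max\{u,B\}^{-2}\le2w_i/B$. Optional stopping at bounded times and Fatou's lemma give

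$$
\mathbb E\|X_b\|^2\le2\sigma^2\bar w/B .
$$

By optional stopping, $Y=Z_{\min\{b,B\}}/B$ has mean zero and $\mathbb E\|Y\|^2\le\sigma^2\bar w/B$. Moreover, $X_b=Y$ unless $b>B$, an event of probability at most $\bar w$. The Cauchy–Schwarz inequality therefore gives

$$
\|\mathbb EX_b\|=\|\mathbb E(X_b-Y)\|\le(1+\sqrt2)\,\sigma\bar w/\sqrt B .
$$

By smoothness, $w_i^2\le w_i$ and Young's inequality,

$$
\begin{aligned}
4L\,\mathbb E[f(\theta_{i+1})-f(\theta_i)]&\le-\bar w\|g\|^2+\|g\|\,\|\mathbb EX_b\|+\tfrac14\big(\bar w\|g\|^2+\mathbb E\|X_b\|^2\big)\\
&\le-\tfrac12\bar w\|g\|^2+\tfrac{13}{2}\,\bar w\sigma^2/B .
\end{aligned}
$$

The event $\{i\le S\}$ is known at the start of iteration $i$, and $S\le\lceil nB\rceil$. We may therefore sum over $i\le S$ and take full expectations:

$$
\mathbb E\sum_{i\le S}w_i\|\nabla f(\theta_i)\|^2\le8L\Delta+\frac{13\sigma^2}{B}\,\mathbb E\sum_{i\le S}w_i .
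$$

The result follows from $n\le\sum_{i\le S}w_i\le2n$. ∎
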